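# LAGRANGEAN RELAXATION, ONE CONSTRAINT AT A TIME

Claude

*Autonomous unpublished manuscript*

## Abstract

For a mixed integer linear program whose retained constraints bound all variables, Geoffrion's theorem identifies the best Lagrangean bound with the value of a convex hull relaxation. The standard proof rests on the structure theory of polyhedra and on the duality theorem of linear programming. We give a self-contained proof of all four parts of the theorem, for arbitrary real data, in which one step replaces both of these results. The step raises the multiplier of a single constraint until a point that satisfies the constraint ties with a point that violates it, and then mixes the two points. The only theorem quoted is the intermediate value theorem.

## 1. INTRODUCTION

Consider a mixed integer linear program with two groups of constraints,

$$(\mathrm P)\qquad \underset{x\ge0}{\text{Minimize}}\ \ cx\quad\text{subject to}\quad Ax\ge b,\quad Bx\ge d,\quad x_j\text{ integer for } j\in I .$$

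Pricing the first group by a vector $\lambda\ge0$ and retaining the second gives the *Lagrangean relaxation*

$$(\mathrm{PR}_\lambda)\qquad \underset{x\ge0}{\text{Minimize}}\ \ cx+\lambda(b-Ax)\quad\text{subject to}\quad Bx\ge d,\quad x_j\text{ integer for } j\in I .$$

Theorem 1 of Geoffrion [4] determines how good a bound on (P) can be obtained in this way. Our aim is to simplify its proof.

The usual argument, found in [4] and in the textbooks [2] [11], draws on two substantial results. The first is that the convex hull of the feasible set of $(\mathrm{PR}_\lambda)$ has a finite description, by inequalities or by extreme points. The second is the duality theorem of linear programming, which is applied to that description. Dey, Meunier and Morán [3] have recently stressed how much depends on the first. The proof below assumes neither result, and it uses no separation theorem, theorem of the alternative, or theory of extreme points. Its idea is to carry along a finite list of points that contains a minimizer of every affine function. When a constraint is added, one application of the intermediate value theorem supplies a multiplier, and that same multiplier certifies the new list.

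The ingredients have a long history. The rule for updating the list comes from the double description method of Motzkin, Raiffa, Thompson and Thrall [9], the dual form of Fourier–Motzkin elimination. Balancing two solutions on opposite sides of one priced constraint is a familiar algorithmic device; see Handler and Zang [5] and Jain and Vazirani [6]. Kneser [8] proved a minimax theorem by induction from a one-parameter case. Closest in purpose is Voorneveld [10], who obtains the minimax theorem directly from elimination, without passing through Farkas' lemma. What is offered here is the joint induction on lists and multipliers, and the proof of Geoffrion's theorem that results from it.

Sec. 2 states and proves the theorem. Sec. 3 checks that the multipliers may also be read from an ordinary linear programming dual. Sec. 4 compares the argument with the standard one.

### 1.1 An Example

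Minimize $x_1$ subject to the priced constraint $x_2\ge\frac12$ and the retained constraints $x_2\le 2x_1$, $0\le x_2\le1$, $x_1\in\{0,1\}$. Whatever the objective, one of the points $(0,0)$, $(1,0)$, $(1,1)$ is optimal for the retained constraints. Only $(1,1)$ satisfies the priced constraint, and its Lagrangean cost is $1-\lambda/2$. The cheaper of the other two is $(0,0)$, with cost $\lambda/2$.

These costs meet at $\lambda=1$. The segment joining the two points meets the line $x_2=\frac12$ at $(\frac12,\frac12)$. The multiplier gives the lower bound $\frac12$, and the mixed point has cost $\frac12$. Hence the multiplier is the best possible, and the point is optimal for the convex hull relaxation. The general proof repeats this calculation once for each constraint.

### 1.2 Notation and Assumptions

We follow [4] in writing $v(\cdot)$ for the optimal value of a problem and $F(\cdot)$ for its feasible set. A bar over the name of a problem removes its integrality conditions. An infimum or minimum over the empty set is $+\infty$, and Co denotes the convex hull. Put

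$$Q=\{x\in\mathbb R^n: x\ge0,\ Bx\ge d\},\qquad X=\{x\in Q: x_j\text{ integer for } j\in I\}.$$

The two standing assumptions of [4] are kept. First, $Bx\ge d$ includes an upper bound on every variable, so that $Q\subseteq[0,M]^n$ for some $M\ge 0$. Second, the priced constraints are inequalities. An equation is covered by writing it as two inequalities and subtracting their multipliers. The data need not be rational, and (P) need not be feasible.

## 2. THEORY OF THE LAGRANGEAN BOUND

The two problems to be compared are

$$(\mathrm D)\qquad \underset{\lambda\ge0}{\text{Maximize}}\ \ v(\mathrm{PR}_\lambda)$$

and

$$(\mathrm P^*)\qquad \text{Minimize}\ \ cx\quad\text{subject to}\quad Ax\ge b,\quad x\in\mathrm{Co}\,X .$$

For a problem of the form $\min\{cx: Ax\ge b,\ x\in K\}$, an *optimal multiplier vector* is a maximizer over $\lambda\ge0$ of $\inf_{x\in K}\,[cx+\lambda(b-Ax)]$. Let $\bar\lambda$ be any such vector for $(\bar{\mathrm P})$, where $K=Q$. Let $\lambda^*$ be any such vector for $(\mathrm P^*)$, where $K=\mathrm{Co}\,X$. Their existence is part of what will be proved.

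**Theorem 1** (Geoffrion). *Under the assumptions of Sec. 1.2, the following hold.*

**A.** *For all $\lambda\ge0$,*

$$F(\bar{\mathrm P})\supseteq F(\mathrm P^*)\supseteq F(\mathrm P),\qquad F(\mathrm{PR}_\lambda)\supseteq F(\mathrm P),$$

$$v(\bar{\mathrm P})\le v(\mathrm P^*)\le v(\mathrm P),\qquad v(\mathrm{PR}_\lambda)\le v(\mathrm P).$$

**B.** *If $(\bar{\mathrm P})$ is feasible, then $\bar\lambda$ exists and $v(\bar{\mathrm P})\le v(\mathrm{PR}_{\bar\lambda})$.*

**C.** *If $(\mathrm P^*)$ is feasible, then $\lambda^*$ exists and*

$$v(\mathrm D)=\max_{\lambda\ge0}v(\mathrm{PR}_\lambda)=v(\mathrm{PR}_{\lambda^*})=v(\mathrm P^*).$$

**D.** *Suppose that $(\bar{\mathrm P})$ is feasible and that $v(\mathrm{PR}_\lambda)=v(\overline{\mathrm{PR}}_\lambda)$ for all $\lambda\ge0$ (the Integrality Property). Then $(\mathrm P^*)$ is feasible and*

$$v(\bar{\mathrm P})=v(\mathrm{PR}_{\bar\lambda})=v(\mathrm D)=v(\mathrm{PR}_{\lambda^*})=v(\mathrm P^*).$$

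Call a finite subset $S$ of a set $K\subseteq\mathbb R^n$ a *shortlist* for $K$ if $\inf_K f=\min_S f$ for every affine function $f$. The empty set is its own shortlist. The corners of a box, possibly a degenerate one, form a shortlist for it, because $f$ can be minimized one coordinate at a time.

All the work is in the next result.

**Theorem 2.** *Let $K$ be a convex set with a shortlist, let $g_1,\dots,g_m$ be affine functions, and let $K'=\{x\in K: g_i(x)\le0\text{ for all }i\}$. Then $K'$ has a shortlist, and for every affine $f$,*

$$\inf_{K'}f=\sup_{\lambda\ge0}\ \inf_K\,(f+\lambda_1g_1+\dots+\lambda_mg_m).\tag{1}$$

*The supremum is attained if $K'$ is nonempty.*

**Proof.** Suppose first that there is a single constraint $g\le0$. Split a shortlist $S$ for $K$ into

$$S_-=\{p\in S: g(p)\le0\},\qquad S_+=\{q\in S: g(q)>0\}.$$

If $S_-$ is empty, then $\inf_K g=\min_S g>0$. So $K'$ is empty, and both sides of (1) are $+\infty$. Assume therefore that $S_-$ is nonempty.

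For $p\in S_-$ and $q\in S_+$, let $z_{pq}$ be the point of the segment $[p,q]$ at which $g$ vanishes. Let $S'$ consist of $S_-$ and all the points $z_{pq}$. This finite set lies in $K'$ by convexity, and it does not depend on $f$.

Given $f$, define for $t\ge0$

$$\varphi_-(t)=\min_{S_-}\,(f+tg),\qquad \varphi_+(t)=\min_{S_+}\,(f+tg).$$

The smaller of these two numbers is $\inf_K(f+tg)$. Choose $t$ and $z\in S'$ as follows.

(i) If $\varphi_-(0)\le\varphi_+(0)$, take $t=0$ and let $z\in S_-$ attain $\varphi_-(0)$.

(ii) Otherwise $S_+$ is nonempty and $\varphi_+$ starts below $\varphi_-$. Both functions are continuous, $\varphi_-$ is nonincreasing, and $\varphi_+$ tends to $+\infty$. Hence they are equal at some $t>0$. Let $p$ and $q$ attain the two minima there, and take $z=z_{pq}$. The affine function $f+tg$ has the same value at $p$ and $q$, and therefore also at $z$.

In both cases $z$ minimizes $f+tg$ over $K$, and $tg(z)=0$. Since $g\le0$ on $K'$, we obtain for every $s\ge0$

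$$\inf_K\,(f+sg)\ \le\ \inf_{K'}f\ \le\ f(z)\ =\ \inf_K\,(f+tg).\tag{2}$$

At $s=t$ equality holds throughout. This proves (1), with the supremum attained at $t$. It also proves that $z$ minimizes $f$ over $K'$, so that $S'$ is a shortlist for $K'$.

For $m$ constraints, let $K_0=K$ and $K_i=\{x\in K_{i-1}:g_i(x)\le0\}$. By the case just proved, these convex sets have shortlists one after another, and

$$\inf_{K_m}f=\sup_{\lambda_m\ge0}\ \inf_{K_{m-1}}(f+\lambda_mg_m)=\dots=\sup_{\lambda_m\ge0}\cdots\sup_{\lambda_1\ge0}\ \inf_{K_0}\Big(f+\sum_i\lambda_ig_i\Big).$$

If $K_m$ is nonempty, so is every $K_i$, and maximizing values of $\lambda_m,\dots,\lambda_1$ can be chosen in that order. Q.E.D.

**Proof of Theorem 1.** Part A holds because $X\subseteq\mathrm{Co}\,X\subseteq Q$ and because $\lambda(b-Ax)\le0$ on $F(\mathrm P)$.

The set $Q$ is a box cut by the constraints $Bx\ge d$, so it has a shortlist by Theorem 2. The set $X$ is a finite union of boxes cut by the same constraints, one for each assignment of integers in $[0,M]$ to the variables $x_j$, $j\in I$. The union of their shortlists is a shortlist for $X$. It is also one for $\mathrm{Co}\,X$, since an affine function has the same infimum on a set as on its convex hull.

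Now apply (1) to the objective $cx$ and the constraints $b-Ax\le0$, first with $K=Q$ and then with $K=\mathrm{Co}\,X$:

$$v(\bar{\mathrm P})=\sup_{\lambda\ge0}v(\overline{\mathrm{PR}}_\lambda),\qquad v(\mathrm P^*)=\sup_{\lambda\ge0}v(\mathrm{PR}_\lambda).\tag{3}$$

Each supremum is attained when the problem on its left is feasible. The second identity thus gives Part C. The first gives $v(\bar{\mathrm P})=v(\overline{\mathrm{PR}}_{\bar\lambda})\le v(\mathrm{PR}_{\bar\lambda})$, which is Part B.

Under the hypotheses of Part D the two suprema in (3) coincide. Hence $v(\mathrm P^*)=v(\bar{\mathrm P})<+\infty$, and $(\mathrm P^*)$ is feasible. Parts B and C then yield

$$v(\bar{\mathrm P})\le v(\mathrm{PR}_{\bar\lambda})\le v(\mathrm D)=v(\mathrm{PR}_{\lambda^*})=v(\mathrm P^*)=v(\bar{\mathrm P}).$$

Q.E.D.

The upper bounds were used to provide the initial boxes and to keep their number finite. For real data they cannot simply be omitted: Example 1.1 of [3] is a feasible program without upper bounds for which $v(\mathrm D)=-\infty$ and $v(\mathrm P^*)=0$. The variant for unbounded rational systems [2] lies outside Theorem 1 and is not treated here.

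## 3. RELATIONS TO THE FULL LINEAR PROGRAMMING DUAL

Geoffrion also allows $\bar\lambda$ and $\lambda^*$ to be read from the customary dual, in which every constraint has a multiplier. We verify that vectors obtained in this way are optimal multiplier vectors in the sense of Sec. 2. Theorem 1 therefore holds under either convention, still with no appeal to the duality theorem. Below, $Gx\ge h$ may be any linear description of $Q$ or of $\mathrm{Co}\,X$, with sign restrictions counted among its rows.

**Theorem 3.** *Let $K=\{x:Gx\ge h\}$ be bounded, and let $\min\{cx:Ax\ge b,\ x\in K\}$ be feasible. Then the full dual*

$$\underset{\lambda,\mu\ge0}{\text{Maximize}}\ \ \lambda b+\mu h\quad\text{subject to}\quad \lambda A+\mu G=c$$

*has an optimal solution, and the $\lambda$-part of every optimal solution is an optimal multiplier vector.*

**Proof.** Take a box with $K$ in its interior, and apply Theorem 2 to this box and both groups of constraints. This gives an optimal point $z$ and vectors $\lambda,\mu\ge0$ such that

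$$\ell(x)=cx+\lambda(b-Ax)+\mu(h-Gx)\ge cz$$

throughout the box. Since $\ell(z)\le cz$, the affine function $\ell$ has an interior minimum, so it is identically $cz$. In other words, $(\lambda,\mu)$ is dual feasible with value $cz$.

For any dual feasible pair, the corresponding function $\ell$ is identically $\lambda b+\mu h$. Hence

$$\lambda b+\mu h\ \le\ \inf_{x\in K}\,[cx+\lambda(b-Ax)]\ \le\ cz .$$

The dual optimum is therefore $cz$, and every optimal pair makes both inequalities tight. The second inequality holds for all $\lambda\ge0$, so the $\lambda$-part of an optimal pair maximizes the middle term. Q.E.D.

## 4. CONCLUSION

The standard proof of Theorem 1 is brief once its two supporting results are granted, so the comparison should be between complete arguments. The most economical complete version known to us has four stages:

1. Show that bounded polyhedra have finitely many extreme points and that these suffice for linear optimization.
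2. Prove Farkas' lemma, for which [1] and [7] give short proofs.
3. Deduce linear programming duality, with attainment.
4. Write (D) as a linear program with one constraint per extreme point, dualize it, and identify the result with $(\mathrm P^*)$.

In Sec. 2 the single-constraint step takes the place of all four. The saving comes from (2), in which the point $z$ and the multiplier $t$ certify each other. Thus the finiteness of the list and the absence of a duality gap need only one proof between them. In contrast to the double description method, there is no need to show that the new points generate the cut set. In contrast to proofs by elimination, no record is kept of how derived inequalities combine the original ones. The argument stays in the original variables, and the same induction covers continuous variables, attainment in (D), and the feasibility assertion of Part D.
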